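# Identifying Coarse and Fine Latent Dynamics at Separated Time Scales without Invertible Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-variable forecasters separate slow dynamics from fast dynamics in order to trace uncertainty to its source. The identifiability guarantee behind COFE relies on invertible mixing, so it needs at least as many observed dimensions as latent ones. We remove this requirement for two independent stationary Markov chains: a coarse chain that holds its value between jumps, and a faster fine chain. The coarse chain is identifiable through an unknown noisy sensor if the time scales are separated and the sensor distinguishes coarse values. The whole model is block-wise identifiable if, in addition, the fine chain is reversible, has an injective transition operator, and meets two observability conditions. For smooth fine chains with distinct nonzero eigenvalues, a generic sensor meets all the sensor conditions in any latent dimensions, **even if it reports one bit per time step**. Reversibility cannot simply be deleted. It is unnecessary for noiseless sensors that are injective in the fine block alone, where we obtain a necessary and sufficient condition. For invertible mixing, we make COFE's sparse transition precise, remove its conditional independence assumption, and weaken its linear independence assumption.

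## 1 Introduction

Forecasts of electricity load, traffic and weather combine two kinds of uncertainty. One comes from a background state that changes occasionally, and the other from fluctuations that change at every step. Zhou et al. model them by a coarse latent block and a fine latent block in their COFE framework. Their Theorem 1 derives block-wise identifiability from a smooth positive density, conditional independence, and linear independence of score differences. Its proof starts from an invertible map between the true and estimated latent variables. It therefore says nothing about a system with more latent dimensions than sensors.

One group of results shares this restriction. Yao et al. [2022] identify temporal latent processes under invertible mixing, and Cai et al. [2025] separate long-term from short-term states in the same setting. Hälvä et al. [2021] allow additive noise but keep the mixing injective.

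A second group uses temporal context. Chen et al. [2024] assume that the latent state is a function of a finite window of observations. Li et al. [2025] identify hierarchical dynamics by the operator method of Hu and Schennach [2008]. They require distinct emission laws for distinct latent states, and injective operators from the latent state to a finite window. Both approaches thus ask a finite window to carry a full description of the state.

To see what these results leave out, consider an alarm that fires when a weighted sum of rapidly varying quantities crosses a threshold. The weights and the threshold are reset now and then. A finite window of alarms takes finitely many values, so neither requirement can hold. Nevertheless, each setting of the weights gives a different view of the same fine state, and holding a setting gives time to use that view.

We turn this observation into three results.

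- **Arbitrary sensors (Theorem 1).** For stationary chains at separated time scales, we identify the coarse chain whenever the sensor distinguishes its values. With reversible, injective and observable fine dynamics, we identify both blocks and the sensor. Proposition 1 shows that generic one-bit sensors qualify when the fine spectrum is simple.
- **Sensors injective in the fine block (Theorem 2).** Under the same conditions on the coarse block, we characterize identifiability exactly for noiseless sensors of this kind. The fine chain may be irreversible, and the coarse dimension is unrestricted.
- **Invertible mixing (Theorem 3).** With the sparse coarse transition made explicit, we obtain COFE's conclusion under weaker conditions on the fine block. Neither stationarity nor separation of scales is needed.

To our knowledge, Theorem 1 is the first nonparametric identification of two continuous latent blocks from a single binary series. Appendix A discusses further related work.

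## 2 Preliminaries

We first describe how the data are generated. Let $\mathcal S,\mathcal C,\mathcal X$ be standard Borel spaces, for example subsets of $\mathbb R^{n_s},\mathbb R^{n_c},\mathbb R^d$. The fine process $z^s_t\in\mathcal S$ and the coarse process $z^c_t\in\mathcal C$ are independent stationary Markov chains. Their marginal laws are $\mu,\nu$ and their transition kernels are $P,Q$. We also regard $P,Q$ as operators on $L^2(\mu),L^2(\nu)$. The observations are
$$x_t=g(z^s_t,z^c_t,\eta_t),\tag{1}$$
where $g$ is Borel and the noise $\eta_t$ is i.i.d. and independent of both chains. The law $G(\cdot\mid s,c)$ of $g(s,c,\eta_t)$ is the *sensor*. It is *noiseless* if $g$ ignores $\eta_t$.

COFE describes the coarse block by sparse transition noise. We formalize this as follows. Let $H_n$ be the event $\{z^c_0=\dots=z^c_n\}$. We assume that $\nu$ has no atoms and that
$$a(c):=Q(c,\{c\})>0,\qquad \nu\otimes\nu\ll\nu(dc)Q(c,dc'),\qquad \Pr(\{z^c_n=z^c_0\}\setminus H_n)=0\ \text{ for all }n.\tag{2}$$
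In words, the coarse state can hold, can jump anywhere, and never returns exactly to a value it has left. This covers a block that is occasionally redrawn from a positive density. It also covers coordinates that receive such shocks independently of one another.

Two maps describe what the sensor reveals.

- The *frozen law* $\Phi(c)$ is the law of $(x_t)_{t\ge0}$ when the coarse state is fixed at $c$. Its one-time marginal is $\Phi_0(c)$.
- The *response* $\Theta(s)$ is the probability measure $\nu(dc)G(dx\mid s,c)$.

Hats mark an estimated model, whose latent spaces may differ from the true ones. The symbol $\sim$ denotes equality in law. An *isomorphism* is a measure-preserving Borel bijection between sets of full measure.

## 3 Approach

This section describes how the latent dynamics are read from the observed law. Appendix B justifies each step.

### 3.1 Operator-Based Time Series Modeling

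Fix a countable algebra $\mathcal F$ that generates the Borel sets of $\mathcal X$. For $A\in\mathcal F$, put $G_A(s,c)=G(A\mid s,c)$ and $G_A^c=G_A(\cdot,c)$. A bounded function also denotes multiplication by that function.

Let $T=P\otimes Q$. For a *word* $w=(A_0,\dots,A_n)$ with entries in $\mathcal F$, set
$$N_w=G_{A_0}TG_{A_1}\cdots TG_{A_n}.$$
Let $1_w$ be the indicator that $x_i\in A_i$ for all $0\le i\le n$, and let $\phi_w(c)$ be the probability of this event under $\Phi(c)$.

Let $E$ be conditional expectation given the coarse coordinate. Then $B_w=EN_wE$ acts on $L^2(\nu)$ by
$$(B_w\xi)(c)=\mathbb E\,[\,1_w\,\xi(z^c_n)\mid z^c_0=c\,].\tag{3}$$

### 3.2 Coarse Projection

The operator $E$ resamples the fine state and leaves the coarse state in place. The data contain no such step. When the time scales are separated, however, a signed combination of waiting times imitates it: there are polynomials $q_m$ with
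$$Tq_m(T)\to E\quad\text{in operator norm}.\tag{4}$$
The observed law therefore determines every moment $\langle1,B_{w_1}\cdots B_{w_k}1\rangle$.

### 3.3 Isolation of Sparse Transitions

Words with a single entry give multiplication by functions of $\Phi_0$. We use them to require that the value of $\Phi_0$ lie in the same small cell at both ends of a window. As the cells shrink, only the paths without a jump survive. For suitable partitions $\mathcal P_m$,
$$\sum_{V\in\mathcal P_m}1_V(\Phi_0)\,B_w\,1_V(\Phi_0)\to a^n\phi_w\quad\text{strongly}.\tag{5}$$
This extracts the frozen laws, which serve as coordinates on the coarse space.

### 3.4 Alignment of the Fine Block

A frozen law gives one view of the fine dynamics. Windows that contain jumps give the cross-moments
$$\langle G_A^c,P^nG_{A'}^{c'}\rangle_\mu,\qquad n\ge1.\tag{6}$$
These place the views for different coarse values in a single Hilbert space. Together the views separate the fine states, although no single view needs to do so.

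## 4 Theoretical Analysis

Under lossy mixing the latent state need not be a function of the data. We therefore state identifiability for the joint law.

**Definition 1 (Block-wise Identifiability).** *Two models are block-wise equivalent if there are isomorphisms $h_s:\hat{\mathcal S}\to\mathcal S$ and $h_c:\hat{\mathcal C}\to\mathcal C$ such that*
$$\big(h_s(\hat z^s_t),h_c(\hat z^c_t),\hat x_t\big)_t\sim\big(z^s_t,z^c_t,x_t\big)_t.\tag{7}$$
*A model is block-wise identifiable in a class if it is equivalent to every member of the class with the same observed law.*

For noiseless injective $g$, Equation (7) gives $z^s_t=h_s(\hat z^s_t)$ and $z^c_t=h_c(\hat z^c_t)$ on the same data. This is the notion used by COFE.

**Theorem 1 (Block-wise Identification under an Arbitrary Sensor).** *Let two models of the form in Section 2 generate the same law of $(x_t)_{t\ge0}$. Fix $r\in(0,1)$ and consider the following assumptions.*

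- *A1 (Separated Scales): On mean-zero functions, $P$ has spectral radius less than $r$. The spectrum of $Q$ lies in $\{\operatorname{Re}\lambda>r\}$.*
- *A2 (Visible Coarse State): $\Phi$ is injective on a set of full measure. For each $n$, $\Phi_0(z^c_n)\ne\Phi_0(z^c_0)$ almost surely outside $H_n$.*
- *A3 (Reversible Fine Dynamics): $P$ is self-adjoint and injective.*
- *A4 (Distinct Fine States): $\Theta$ is injective on a set of full measure.*
- *A5 (Observability): For almost every $c$, the functions $P^nG_A^c$ with $n\ge1$ and $A\in\mathcal F$ span a dense subspace of $L^2(\mu)$.*

*(i) If both models satisfy A1 and A2, there is an isomorphism $h_c$ with $\hat\Phi=\Phi\circ h_c$ and, for every $n$,*
$$\big(h_c(\hat z^c_0),\hat x_{0:n},h_c(\hat z^c_n)\big)\sim\big(z^c_0,x_{0:n},z^c_n\big).$$
*In particular, the coarse chain and its filtering distributions are identified.*

*(ii) If both also satisfy A3 and A4, and the true model satisfies A5, the models are block-wise equivalent.*

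*(iii) In (ii), suppose that $\mathcal X$ is Polish. Suppose also that in both models the latent spaces are compact metric spaces, $\mu,\nu$ have full support, $G$ is weakly continuous, and $\Phi,\Theta$ are injective everywhere. Then $h_s,h_c$ can be chosen to be homeomorphisms, so both latent dimensions are identified.*

**Proof Sketch:** Equations (4) and (5) show that the two models have the same distribution of frozen laws, which yields $h_c$. By reversibility, each frozen law defines an isometry between the two fine $L^2$ spaces. The cross-moments (6) force these isometries to coincide. The common isometry respects multiplication by the sensor probabilities, so it is a change of variables. The full proof is in Appendices B.2 and B.3.

**Discussion of the assumptions:** A1 asks for a fixed gap between the scales, with no limit taken. If $a\ge a_0$, then $Q=a_0I+(1-a_0)K$ for a contraction $K$. So A1 holds whenever the fine spectral radius $\rho$ satisfies $\rho<r<2a_0-1$. Such an $r$ exists when the holding time $1/(1-a_0)$ exceeds twice the relaxation time $1/(1-\rho)$.

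A2 and A4 are automatic for noiseless injective mixing. They are much weaker than asking for distinct emission laws. For instance, A4 lets two fine states emit identically at most coarse values. A5 says that, with the coarse state fixed, the marginal laws of $x_1,x_2,\dots$ determine a square-integrable initial density of the fine state.

The next theorem drops A3–A5 when the sensor loses no fine information at a known coarse value.

**Theorem 2 (Exact Condition under Injectivity in the Fine Block).** *Consider the class of noiseless models that satisfy A1 and A2, with $r$ fixed, and in which $g(\cdot,c)$ is injective for every $c$. A model is block-wise identifiable in this class if and only if every isomorphism $\tau$ of $(\mathcal S,\mu)$ satisfying*
$$(z^s_0,\tau z^s_1)\sim(z^s_0,z^s_1)\sim(\tau z^s_0,z^s_1)\tag{8}$$
*is the identity almost everywhere.*

**Proof Sketch:** The estimated fine coordinates may depend on $c$. Jumps show that any two choices differ by a map satisfying (8). Conversely, such a map can be applied on part of the coarse space without changing the observed law. See Appendix B.4.

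For example, let $\mu$ have a positive density on $\mathbb R$, and let $x=s+c_1s^3+\dots+c_{n_c}s^{2n_c+1}$ with all $c_i>0$. The law $\Phi_0(c)$ determines this increasing function of $s$, so A2 holds with $d=1$ for every $n_c$.

Finally, we return to COFE's own setting. The next theorem does not assume stationarity or (2), and the coarse state may drift between shocks.

**Theorem 3 (Invertible Mixing).** *In each of two models, let the blocks be independent, possibly time-inhomogeneous Markov chains on Euclidean spaces. Let $x_t=g(z^s_t,z^c_t)$, where $g,\hat g$ are injective with the same range and $\hat g^{-1}\circ g$ is a homeomorphism. Suppose that the laws of $(x_t,x_{t+1})$ agree for every $t$, and assume the following.*

- *B1 (Positive Density): In both models, each $(z^s_t,z^c_t)$ has a law equivalent to Lebesgue measure. The fine transitions have positive, jointly continuous densities $p_t(s\mid u)$.*
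- *B2 (Sparse Transition): Each model has a step $t$ at which no two of the coarse transition laws $Q_t(c,\cdot)$ have the same null sets.*
- *B3 (Variability): The true model has a step $t$ at which $(z^c_t,z^c_{t+1})$ has full support, and the ratios $p_t(\cdot\mid u)/p_t(\cdot\mid u')$ are not all constant along any nonconstant path.*

*Then $z^s_t=h_s(\hat z^s_t)$ and $z^c_t=h_c(\hat z^c_t)$ for homeomorphisms $h_s,h_c$.*

**Proof Sketch:** The null sets of the next observation determine the current coarse value. Independence then forces the remaining ambiguity to preserve the likelihood ratios. See Appendix B.5.

B2 holds when the only atom of $Q_t(c,\cdot)$ is the zero-noise transition and that transition is injective in $c$. COFE's linear independence assumption makes $n_s$ of the log-ratios a local coordinate system, so it implies the path condition in B3. Conditional independence, differentiability and known block dimensions are not needed. COFE's theorem lists no conditions on the coarse block. Section 5.2 shows that some are necessary.

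**Implication of theoretical results:** Under Theorem 1(ii) or the condition of Theorem 2, the observed law fixes all latent posteriors up to relabeling within each block. It also fixes every decomposition of forecast uncertainty into coarse and fine parts. Correctly separating the blocks therefore does not require a latent space smaller than the observation space.

## 5 Examples

### 5.1 One-Bit Sensors

**Proposition 1 (Generic Sensors).** *Let $\mathcal S=[0,1]^{n_s}$ and $\mathcal C=[0,1]^{n_c}$ carry fully supported laws. Suppose that $P$ has an orthonormal basis of continuous eigenfunctions with distinct, nonzero, real eigenvalues. There is a dense $G_\delta$ set $\Gamma\subset C(\mathcal S\times\mathcal C)$ with the following property. Every real-valued sensor with conditional mean $\gamma\in\Gamma$ and bounded conditional second moment satisfies A2, A4 and A5, with $\Phi,\Theta$ injective everywhere.*

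Such a $P$ also satisfies A3. Under A1, Theorem 1 therefore applies to the noiseless scalar sensor $x=\gamma(s,c)$. When $0<\gamma<1$, it also applies to the one-bit sensor $x\sim\mathrm{Bernoulli}(\gamma(s,c))$. Suitable fine chains exist in every dimension. One example is sampled reflected Brownian motion with rationally independent coordinate diffusivities.

The alarm of Section 1 gives an explicit noiseless example. Let the fine coordinates be independent standard Gaussian autoregressions. Take their coefficients $\alpha_i\in(0,r)$ to have rationally independent logarithms. Let $c=(\omega,\beta)$, where $\omega$ is a unit vector with positive entries and $\beta\in\mathbb R$. The coarse state holds with probability $a\in(r,1)$ and is otherwise redrawn from a fixed positive density. Then
$$x_t=1\{\omega_t\cdot z^s_t>\beta_t\}$$
satisfies A1–A5 (Appendix B.6). It is identified among all nonparametric models that satisfy A1–A4.

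### 5.2 Ablation Studies

**Without holding.** Two independent scalar Gaussian autoregressions with the same nonzero coefficient and variance satisfy COFE's three listed assumptions. A rotation mixes them and preserves their law.

**Without jumps.** Suppose that the coarse state never moves and the fine block is an isotropic two-dimensional Gaussian autoregression. Rotating the fine block by an angle that depends on $c$ preserves the latent law.

**Without reversibility.** In Theorem 1(ii), A3 cannot be weakened to injectivity of the fine operator and its adjoint.

**Proposition 2.** *There are two inequivalent one-bit models with the same observed law and continuous positive fine transition densities, such that the first satisfies A1–A5 and the second satisfies A1, A2 and A4, with $\hat P$ and $\hat P^*$ injective.*

## 6 Summary

Sparse coarse transitions and separated time scales can replace invertible mixing. They identify a visible coarse chain through any sensor. They also identify a reversible, observable fine chain, even from one bit per step. Theorems 1 and 2 assume stationarity and use windows of unbounded length, so they complement Theorem 3 and do not contain it. We do not prove finite-sample rates, and we do not claim that A1 or A5 is necessary.

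## References

[Alexandrovich et al., 2016] G. Alexandrovich, H. Holzmann, A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*.

[Allman et al., 2009] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*.

[Balsells-Rodas et al., 2026] C. Balsells-Rodas et al. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.

[Blackwell and Koopmans, 1957] D. Blackwell, L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics*.

[Cai et al., 2025] R. Cai et al. Disentangling long-short term state under unknown interventions for online time series forecasting. arXiv:2502.12603.

[Chen et al., 2024] G. Chen et al. CaRiNG: Learning temporal causal representation under non-invertible generation process. *ICML*.

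[Gassiat et al., 2020] É. Gassiat, S. Le Corff, L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR*.

[Ghahramani and Jordan, 1997] Z. Ghahramani, M. Jordan. Factorial hidden Markov models. *Machine Learning*.

[Hälvä et al., 2021] H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*.

[Hu and Schennach, 2008] Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*.

[Jaeger, 2000] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*.

[Kadison and Singer, 1959] R. Kadison, I. Singer. Extensions of pure states. *American Journal of Mathematics*.

[Kechris, 1995] A. Kechris. *Classical Descriptive Set Theory*. Springer.

[Li et al., 2025] Z. Li et al. Towards identifiability of hierarchical temporal causal representation learning. arXiv:2510.18310.

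[Osterwalder and Schrader, 1973] K. Osterwalder, R. Schrader. Axioms for Euclidean Green's functions. *Communications in Mathematical Physics*.

[Rudin, 1987] W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill.

[Sprekeler et al., 2014] H. Sprekeler, T. Zito, L. Wiskott. An extension of slow feature analysis for nonlinear blind source separation. *JMLR*.

[von Kügelgen et al., 2021] J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.

[Yao et al., 2022] W. Yao, G. Chen, K. Zhang. Temporally disentangled representation learning. *NeurIPS*.

[Zeng et al., 2016] S. Zeng, S. Waldherr, C. Ebenbauer, F. Allgöwer. Ensemble observability of linear systems. *IEEE Transactions on Automatic Control*.

[Zhou et al.] C. Zhou, R. Cai, S. Nie, J. Fang, J. Qiao, Z. Li. Disentangling coarse and fine latent dynamics for probabilistic time series forecasting.

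## A Related Work

**Hidden Markov models.** Our model is a factorial hidden Markov model [Ghahramani and Jordan, 1997] with general state spaces. Functions of Markov chains are often unidentifiable [Blackwell and Koopmans, 1957]. Finite-state models are identifiable generically [Allman et al., 2009], or from distinct emissions and a full-rank ergodic transition [Alexandrovich et al., 2016]. Balsells-Rodas et al. [2026] treat finitely many switching regimes. Gassiat et al. [2020] allow continuous states, observed with additive noise. None of these covers continuous states observed through one bit.

**Borrowed ideas.** The products $N_w$ are observable operators [Jaeger, 2000]. Finding slow variables from a spectrum is familiar from slow feature analysis [Sprekeler et al., 2014]. The limit (5) is a diagonal compression of the kind studied by von Neumann and by Kadison and Singer [1959]. Building an isometry from moments is the Gelfand–Naimark–Segal construction, and reversibility enters as in reflection positivity [Osterwalder and Schrader, 1973].

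A5 is an analogue of ensemble observability [Zeng et al., 2016]. The use of an unchanged block under invertible mixing is due to von Kügelgen et al. [2021]. Proposition 1 uses Whitney's dimension count, and Proposition 2 uses a back-and-forth construction.

## B Proofs

### B.1 Standard Tools

All function spaces are real, and spectra refer to their complexifications.

- **(T1) Runge's theorem** [Rudin, 1987, Chapter 13]. A function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set.
- **(T2) A consequence of the Lusin–Souslin theorem** [Kechris, 1995, Section 15.A]. Let $\Psi,\hat\Psi$ be Borel maps from two standard probability spaces into a standard Borel space. Suppose that they have the same law and are injective on sets of full measure. Then $\Psi^{-1}\circ\hat\Psi$ is an isomorphism. Every Borel function on the first space is almost everywhere a Borel function of $\Psi$.
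- **(T3) Monotone class theorem.** A vector space of bounded functions on $[0,1]^{\mathbb N}$ that contains the polynomials and is closed under bounded pointwise limits contains all bounded Borel functions.

We encode $\Phi$ by the countable family $(\phi_w)_w$ and $\Phi_0$ by $(\phi_{(A)})_{A\in\mathcal F}$. Thus both take values in $[0,1]^{\mathbb N}$.

### B.2 Proof of Theorem 1(i)

**Step 1: the coarse projection.** The range and the kernel of $E$ are invariant under $T$. On the range, $T=Q$. The kernel is $L^2_0(\mu)\otimes L^2(\nu)$, where $L^2_0$ denotes the mean-zero functions. On it, $\|T^n\|\le\|P^n|_{L^2_0}\|$, so the spectral radius is less than $r$.

Choose $\delta>0$ so that, in both models, the spectra on the kernel and on the range lie respectively in the interiors of
$$K_0=\{|\lambda|\le r-\delta\},\qquad K_1=\{|\lambda|\le2,\ \operatorname{Re}\lambda\ge r+\delta\}.$$
These are disjoint compact convex sets, so their union has connected complement. By (T1), there are polynomials $q_m$ converging uniformly to $0$ on $K_0$ and to $1/\lambda$ on $K_1$. We may take real coefficients by averaging $q_m(\lambda)$ with $\overline{q_m(\bar\lambda)}$. The holomorphic functional calculus gives (4) in both models, with the same $q_m$.

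For $j_1,\dots,j_{k-1}\ge1$, the number
$$\langle1,N_{w_1}T^{j_1}N_{w_2}\cdots T^{j_{k-1}}N_{w_k}1\rangle$$
is the probability of an event about the observations in $k$ disjoint windows. It is therefore the same in both models. Taking linear combinations and using (4) gives
$$\langle1,B_{w_1}\cdots B_{w_k}1\rangle_\nu=\langle1,\hat B_{w_1}\cdots\hat B_{w_k}1\rangle_{\hat\nu}.$$

**Step 2: a common algebra.** Let $\mathcal A$ be the strong closure of the algebra generated by the operators $B_w\oplus\hat B_w$ on $L^2(\nu)\oplus L^2(\hat\nu)$. It is an algebra, and it contains the identity (take $w=(\mathcal X)$). By Step 1, each of its elements has the form $Y\oplus\hat Y$ with
$$\langle1,Y1\rangle_\nu=\langle1,\hat Y1\rangle_{\hat\nu}.\tag{9}$$

We will use the following closure property. Suppose that $\mathcal A$ contains the multiplication operators $\psi_i\oplus\hat\psi_i$ for countably many $[0,1]$-valued functions. Then it contains $b((\psi_i)_i)\oplus b((\hat\psi_i)_i)$ for every bounded Borel $b$. This follows from (T3), since bounded pointwise convergence of multipliers implies strong convergence.

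Now $B_{(A)}$ is multiplication by $\phi_{(A)}$. Hence $b(\Phi_0)\oplus b(\hat\Phi_0)\in\mathcal A$ for every bounded Borel $b$.

**Step 3: the paths without jumps.** Take a refining sequence $\mathcal P_m$ of finite Borel partitions of $[0,1]^{\mathbb N}$ that separates points. Let $I_m$ be the indicator that $\Phi_0(z^c_0)$ and $\Phi_0(z^c_n)$ lie in the same cell of $\mathcal P_m$. By (3), the left side of (5) sends $\xi\in L^2(\nu)$ to
$$\mathbb E\,[\,1_wI_m\,\xi(z^c_n)\mid z^c_0=c\,].$$
By A2, $I_m\to1_{H_n}$ almost surely. Dominated convergence and contractivity of conditional expectation show that this function converges in $L^2(\nu)$. Its limit is
$$\mathbb E\,[\,1_w1_{H_n}\mid z^c_0=c\,]\,\xi(c)=a(c)^n\phi_w(c)\xi(c).$$
This proves (5) in both models, with the same partitions. Therefore $a^n\phi_w\oplus\hat a^n\hat\phi_w\in\mathcal A$.

The word $(\mathcal X,\mathcal X)$ gives $a\oplus\hat a\in\mathcal A$. Since $a,\hat a>0$, the closure property lets us divide by their powers. Thus $b(\Phi)\oplus b(\hat\Phi)\in\mathcal A$ for every bounded Borel $b$.

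**Step 4: identification.** By (9), $\Phi$ and $\hat\Phi$ have the same law. By A2 and (T2), $h_c=\Phi^{-1}\circ\hat\Phi$ is an isomorphism. From now on we relabel the estimated coarse states by $h_c$, so that $\hat\nu=\nu$ and $\hat\Phi=\Phi$ almost everywhere.

By (T2) again, $\xi\oplus\xi\in\mathcal A$ for every bounded Borel $\xi$. Apply (9) to $\xi B_w\xi'\oplus\xi\hat B_w\xi'$, for bounded $\xi,\xi'$. This gives $B_w=\hat B_w$ for every word. By (3), this is assertion (i), and in particular $\hat Q=Q$. ∎

We record a consequence. For $w=(A,\mathcal X,\dots,\mathcal X,A')$ with $n+1$ entries, independence of the chains gives
$$\langle\xi,B_w\xi'\rangle=\iint\xi(c)\xi'(c')\,\langle G_A^c,P^nG_{A'}^{c'}\rangle\,\nu(dc)Q^n(c,dc').$$
Since $Q^n(c,\cdot)\ge a(c)^{n-1}Q(c,\cdot)$, condition (2) shows that $\nu\otimes\nu\ll\nu(dc)Q^n(c,dc')$. Hence, for $\nu\otimes\nu$-almost every $(c,c')$,
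$$\langle G_A^c,P^nG_{A'}^{c'}\rangle_\mu=\langle\hat G_A^c,\hat P^n\hat G_{A'}^{c'}\rangle_{\hat\mu}\qquad\text{for all }n\ge1,\ A,A'\in\mathcal F.\tag{10}$$

### B.3 Proof of Theorem 1(ii) and (iii)

**Step 1: one isometry for each coarse value.** Fix $c$ at which $\hat\Phi(c)=\Phi(c)$ and A5 holds. Equality of the frozen laws says that
$$\langle1,G^c_{A_0}P^{j_1}G^c_{A_1}\cdots P^{j_k}G^c_{A_k}1\rangle$$
equals its estimated counterpart whenever all $j_i\ge1$.

By A3 and the spectral theorem, the contractions $I-(I-P^2)^m$ converge strongly to $I$, and likewise for $\hat P$. These polynomials have no constant term. The equality therefore extends to all $j_i\ge0$. Since $G^c_{\mathcal X}=1$, it follows that
$$\langle1,\pi(P,G^c)1\rangle=\langle1,\pi(\hat P,\hat G^c)1\rangle$$
for every noncommutative polynomial $\pi$ in $P$ and the $G_A^c$.

All these generators are self-adjoint. Applying the identity to $\pi^*\pi$ shows that
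$$W_c:\pi(P,G^c)1\mapsto\pi(\hat P,\hat G^c)1$$
is well defined and isometric. Its domain is dense by A5. It extends to an isometry $L^2(\mu)\to L^2(\hat\mu)$ with
$$W_c1=1,\qquad W_cP=\hat PW_c,\qquad W_cG_A^c=\hat G_A^cW_c.$$

**Step 2: the isometries coincide.** For almost every $(c,c')$ and all $m,n\ge1$, self-adjointness and (10) give
$$\langle W_cP^mG_A^c,\,W_{c'}P^nG_{A'}^{c'}\rangle=\langle\hat G_A^c,\hat P^{m+n}\hat G_{A'}^{c'}\rangle=\langle P^mG_A^c,\,P^nG_{A'}^{c'}\rangle.$$
By A5 at $c$ and at $c'$, we obtain $\langle W_cu,W_{c'}v\rangle=\langle u,v\rangle$ for all $u,v$. Taking $v=u$ gives $\|W_cu-W_{c'}u\|^2=0$. By Fubini's theorem, there is a single isometry $W$ with $W_c=W$ for almost every $c$.

**Step 3: the isometry is a change of variables.** Let $V$ range over a countable algebra that generates the Borel sets of $\mathcal C$. The functions
$$\theta_{A,V}(s)=\int_VG_A(s,c)\,\nu(dc)$$
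encode $\Theta$. Integrating $WG_A^c=\hat G_A^cW$ over $c\in V$ gives $W\theta_{A,V}=\hat\theta_{A,V}W$ as operators.

Since $W1=1$, we have $W(b(\Theta))=b(\hat\Theta)$ for polynomials $b$. By (T3), this holds for all bounded Borel $b$. Taking inner products with $W1=1$ shows that $\Theta$ and $\hat\Theta$ have the same law. By A4 and (T2), $h_s=\Theta^{-1}\circ\hat\Theta$ is an isomorphism and $Wu=u\circ h_s$.

The intertwining relations now read
$$\hat P(u\circ h_s)=(Pu)\circ h_s,\qquad \hat G_A(\hat s,c)=G_A(h_s(\hat s),c)\quad\text{almost everywhere}.$$
After relabeling, the models thus have the same marginals, transition kernels and sensor. This proves (7).

**Step 4: continuity.** Under the hypotheses of (iii), dominated convergence makes $\Phi$ weakly continuous. It is a continuous injection of a compact space, hence a homeomorphism onto its image. Since $\nu$ has full support, that image is the support of the law of $\Phi$. The same holds for $\hat\Phi$, so the images agree and $h_c$ is a homeomorphism. After relabeling by $h_c$, the same argument applies to $\Theta$ and $h_s$. ∎

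### B.4 Proof of Theorem 2

**Sufficiency.** Apply Theorem 1(i) and relabel the coarse states. Write $g_c=g(\cdot,c)$. For almost every $c$, the injective maps $g_c,\hat g_c$ have the same law $\Phi_0(c)$. By (T2), $R_c=g_c^{-1}\circ\hat g_c$ is an isomorphism.

Equation (10) with $n=1$ gives
$$(R_c\hat z^s_0,R_{c'}\hat z^s_1)\sim(z^s_0,z^s_1)\tag{11}$$
for almost every $(c,c')$. Equality of the frozen laws gives (11) with $c'=c$ for almost every $c$.

Thus, for almost every pair, (11) holds at $(c,c)$, $(c,c')$ and $(c',c)$. Then $\tau=R_{c'}\circ R_c^{-1}$ satisfies (8), so it is the identity. By Fubini's theorem, $R_c$ equals one isomorphism $h_s$ for almost every $c$. Equation (11) identifies the fine transition, and $\hat g(\hat s,c)=g(h_s(\hat s),c)$ almost everywhere. This proves (7).

**Necessity.** Let $\tau$ satisfy (8) and differ from the identity on a set of positive measure. After changing it on a null set, we may take it to be a Borel bijection of $\mathcal S$. Choose $V\subset\mathcal C$ with $0<\nu(V)<1$. Keep both latent chains and put
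$$\hat g(s,c)=g(\tau s,c)\ \text{ for }c\in V,\qquad \hat g(s,c)=g(s,c)\ \text{ otherwise}.$$

Let $Uu=u\circ\tau$. Condition (8) says that $PU=P=U^*P$. Also $U1=1$, and multiplication by $f\circ\tau$ is $UfU^*$. So replacing any $f_i$ by $f_i\circ\tau$ leaves $\langle1,f_0Pf_1\cdots Pf_n1\rangle$ unchanged.

The two models therefore have the same observed law conditionally on every coarse path. In particular, $\hat\Phi=\Phi$, and the new model belongs to the class.

Suppose that they were equivalent through $(h_s,h_c)$. Then $\Phi\circ h_c=\hat\Phi=\Phi$, so $h_c$ is the identity by A2. Hence $\hat g(s,c)=g(h_s(s),c)$ almost everywhere. Injectivity of $g_c$ gives $h_s=\tau$ from $c\in V$ and $h_s=\mathrm{id}$ from $c\notin V$, a contradiction. ∎

### B.5 Proof of Theorem 3

Put $k=\hat g^{-1}\circ g=(k^s,k^c)$. For each $t$, the pair $(k(z_t),k(z_{t+1}))$ has the law of two consecutive estimated states, where $z_t=(z^s_t,z^c_t)$.

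**The coarse block.** Take a step $t$ at which the estimated model satisfies B2. For almost every $z$, the map $k$ sends the true transition law at $z$ to the estimated transition law at $k(z)$.

By B1, the true transition laws at $(s,c)$ and $(s',c)$ have the same null sets. So do their images under $k$, and so do the coarse marginals of those images. By B2, $k^c(s,c)=k^c(s',c)$ for almost every $(s,s',c)$. By continuity this holds everywhere.

The same argument applies to $k^{-1}$, at a step where the true model satisfies B2. Thus
$$k(s,c)=(R_c(s),\kappa(c)),$$
where $\kappa$ and every $R_c$ are homeomorphisms.

**The fine block.** Take the step $t$ in B3. The estimated fine pair is independent of the estimated coarse pair, hence of $(z^c_t,z^c_{t+1})$. Conditioning on the latter gives
$$(R_cz^s_t,R_{c'}z^s_{t+1})\sim(\hat z^s_t,\hat z^s_{t+1})$$
for almost every $(c,c')$ under its law. By continuity and full support, this holds for every $(c,c')$.

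Comparing $(0,c)$ with $(0,0)$ shows that $\tau_c=R_0^{-1}\circ R_c$ satisfies $(z^s_t,\tau_cz^s_{t+1})\sim(z^s_t,z^s_{t+1})$. Thus $\tau_c$ preserves the measure $p_t(s\mid u)\,ds$ for almost every $u$. A bijection that preserves two equivalent measures preserves their Radon–Nikodym derivative. By continuity,
$$\frac{p_t(\tau_cs\mid u)}{p_t(\tau_cs\mid u')}=\frac{p_t(s\mid u)}{p_t(s\mid u')}\qquad\text{for all }s,c,u,u'.$$
All ratios are therefore constant along the path $\lambda\mapsto\tau_{\lambda c}(s)$, $0\le\lambda\le1$. By B3, $\tau_c(s)=s$. Take $h_s=R_0^{-1}$ and $h_c=\kappa^{-1}$. ∎

### B.6 Proof of Proposition 1 and the Alarm Example

**Lemma 1.** *Let $P$ have an orthonormal eigenbasis $e_0=1,e_1,\dots$ with distinct nonzero real eigenvalues $\lambda_j$. Let a real-valued sensor have conditional mean $\gamma$ and bounded conditional second moment. Put $b_j(c)=\langle e_j,\gamma(\cdot,c)\rangle$, and suppose that:*

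- *(a) each $b_j$ is nonzero almost everywhere;*
- *(b) for each $n$, $b_0(z^c_n)\ne b_0(z^c_0)$ almost surely outside $H_n$;*
- *(c) whenever $c\ne c'$, some $j$ has $b_j(c)^2\ne b_j(c')^2$;*
- *(d) whenever $s\ne s'$, the functions $\gamma(s,\cdot)$ and $\gamma(s',\cdot)$ differ on a set of positive measure.*

*Then A2, A4 and A5 hold, and $\Phi,\Theta$ are injective everywhere.*

*Proof.* A finite signed measure on $[-1,1]$ is determined by its moments. So, for any summable sequence $(y_j)$, the numbers $\sum_j\lambda_j^ny_j$ with $n\ge1$ determine every $y_j$.

Under $\Phi(c)$ we have $\mathbb E[x_0x_n]=\sum_j\lambda_j^nb_j(c)^2$ for $n\ge1$. Thus (c) makes $\Phi$ injective. Since $b_0$ is the mean of $\Phi_0$, (b) gives the rest of A2. Condition (d) makes $\Theta$ injective.

For A5, let $u$ be orthogonal to every $P^nG_A^c$. Then the signed measure $\int(P^nu)(s)\,G(\cdot\mid s,c)\,\mu(ds)$ vanishes for each $n\ge1$. Its first moment is $\sum_j\lambda_j^n\langle u,e_j\rangle b_j(c)$. Hence $\langle u,e_j\rangle b_j(c)=0$ for all $j$, and (a) gives $u=0$ for almost every $c$. ∎

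**Proof of Proposition 1.** By Baire's theorem, it suffices to show that (a)–(d) follow from countably many conditions, each defining a dense $G_\delta$ set of $\gamma$.

*Conditions (a) and (b).* Fix $j$ or $n$. The measure of the exceptional set is the measure of the zero set of a function that depends continuously on $\gamma$ in the uniform norm. It is therefore upper semicontinuous in $\gamma$, and vanishes on a $G_\delta$ set.

For density in (a), add $te_j(s)$ to $\gamma$. This shifts $b_j$ by $t$, and works for all but countably many $t$. For density in (b), add $\theta\cdot c$. For fixed $c\ne c'$, equality of the new values of $b_0$ confines $\theta$ to a hyperplane. By (2) and Fubini's theorem, almost every $\theta$ works.

*Condition (c).* Cover the pairs $c\ne c'$ by countably many products $K\times K'$ of disjoint compact sets. The requirement that (c) hold on $K\times K'$ is open, by compactness.

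For density, first approximate $\gamma$ by a polynomial, so that every $b_j$ is Lipschitz. Choose a continuous $\chi$ equal to $1$ on $K$ and $0$ on $K'$. Add $\chi(c)\sum_{j=1}^Nt_je_j(s)$, where $N=2n_c+1$. Failure at $(c,c')\in K\times K'$ forces
$$t_j=-b_j(c)\pm b_j(c'),\qquad j=1,\dots,N.$$
Such vectors $t$ lie in finitely many Lipschitz images of a subset of $\mathbb R^{2n_c}$. These are null in $\mathbb R^N$, so arbitrarily small $t$ avoid them.

*Condition (d).* By continuity and full support, it suffices that $\gamma(s,\cdot)\ne\gamma(s',\cdot)$. Use disjoint compact sets $K,K'\subset\mathcal S$ and a cutoff $\chi$ as above. Openness again follows from compactness.

Choose $N=2n_s+1$ distinct points $c_j$ and continuous functions $\psi_j$ with $\psi_j(c_i)=\delta_{ij}$. Add $\chi(s)\sum_jt_j\psi_j(c)$ to a polynomial $\gamma$. Failure forces $t_j=\gamma(s',c_j)-\gamma(s,c_j)$ for all $j$, which again describes a null set of $t$. ∎

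**The alarm example.** The spectrum of $Q$ is $\{a,1\}$. The fine eigenfunctions are the Hermite products $\mathrm{He}_{\mathbf k}$, with distinct eigenvalues $\alpha^{\mathbf k}$. This gives A1 and A3.

Let $\varphi$ be the standard normal density. For $|\mathbf k|\ge1$, Gaussian integration by parts gives
$$\big\langle\mathrm{He}_{\mathbf k},1\{\omega\cdot s>\beta\}\big\rangle=\omega^{\mathbf k}\,\mathrm{He}_{|\mathbf k|-1}(\beta)\,\varphi(\beta).$$
These coefficients are nonzero almost everywhere, and $b_0=\int_\beta^\infty\varphi$ is positive. This proves (a).

Since $b_0$ is strictly decreasing in $\beta$, (b) holds and $b_0^2$ determines $\beta$. The squared first-order coefficients $\omega_i^2\varphi(\beta)^2$ then determine $\omega$, proving (c). Any two fine states are separated by a nonempty open set of pairs $(\omega,\beta)$, proving (d).

### B.7 Proof of Proposition 2

Let both fine marginals be uniform on $[-1,1]$. In both models, let the coarse state hold with probability $a\in(r,1)$ and otherwise be redrawn uniformly from $[1/3,2/3]$. Use the sensors
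$$\mathrm{Bernoulli}(c+s/8)\qquad\text{and}\qquad\mathrm{Bernoulli}(c+\hat s/4).$$
Both satisfy A2 and A4. The models cannot be equivalent, because $\mathbb E[x\mid s,c]-\mathbb E[x\mid c]$ has different variances in them. It remains to choose the fine kernels.

**Three polynomial sequences.** We construct polynomials $e_n,u_n,v_n$, starting from $e_0=u_0=v_0=1$, such that
$$\langle u_i,v_j\rangle=\langle e_i,e_j\rangle,\qquad \langle u_i,2sv_j\rangle=\langle e_i,se_j\rangle\qquad\text{for all }i,j.\tag{12}$$
Both equations hold for $i=j=0$.

In each sequence, the degree will increase by at least two at every step. The family $\{e_i,se_i\}_{i<n}$ is then linearly independent, and likewise for $u$ and $v$. So we can prescribe the inner products of a new polynomial with any one of these families. We can also raise its degree without changing those products, by adding a small multiple of a Legendre polynomial of high degree.

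At step $n$, choose one of the three new polynomials freely, subject to the degree requirement.

- If it is $e_n$ or $v_n$, choose the other of these two to satisfy (12) for $i<n$, $j=n$. Then choose $u_n$ to satisfy (12) for $i=n$, $j\le n$.
- If it is $u_n$, do the same with $u$ and $v$ exchanged.

Cycle through the three options. Choose the free polynomials to approximate every member of a countable dense subset of $L^2$ arbitrarily well. Each of the three sequences then has dense span.

We impose one more condition. Let $\sum_{i<n}\beta_ie_i$ be the orthogonal projection of $s$ on the span of $e_0,\dots,e_{n-1}$. By (12),
$$\Big\langle e_n,\,s-\sum_{i<n}\beta_ie_i\Big\rangle=\Big\langle v_n,\,2s-\sum_{i<n}\beta_iu_i\Big\rangle=\Big\langle u_n,\,2s-\sum_{i<n}\beta_iv_i\Big\rangle.$$
Each second argument is nonzero by linear independence. An arbitrarily small change in the free polynomial therefore makes this number nonzero, and we make that change before choosing the other two.

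Finally, apply Gram–Schmidt to $(e_n)$, and apply the same triangular substitution to $(u_n)$ and $(v_n)$. Equation (12) is preserved. Now $(e_n)$ is an orthonormal basis with $\langle e_n,s\rangle\ne0$ for $n\ge1$. The sequences $(u_n)$ and $(v_n)$ are biorthogonal and have dense spans.

**The kernels.** Put $\lambda_0=1$, and choose distinct $\lambda_j>0$ with
$$\sum_{j\ge1}\lambda_j\big(\|e_j\|_\infty^2+\|u_j\|_\infty\|v_j\|_\infty\big)<r.$$
With respect to the uniform law, define
$$p(s,s')=\sum_j\lambda_je_j(s)e_j(s'),\qquad \hat p(s,s')=\sum_j\lambda_jv_j(s)u_j(s').$$
Both densities are continuous, positive and doubly stochastic, and both models satisfy A1. The first satisfies A3, and it satisfies A5 by Lemma 1. Biorthogonality and density of the spans make $\hat P$ and $\hat P^*$ injective.

For $n\ge1$, we have $P^n=\sum_j\lambda_j^ne_j\langle e_j,\cdot\rangle$ and $\hat P^n=\sum_j\lambda_j^nv_j\langle u_j,\cdot\rangle$, with convergence in norm. Substituting these expansions and using (12) gives, for all $n_i\ge1$,
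$$\langle1,sP^{n_1}s\cdots P^{n_k}s\rangle=\langle1,(2s)\hat P^{n_1}(2s)\cdots\hat P^{n_k}(2s)\rangle.$$
Thus $z^s_t/8$ and $\hat z^s_t/4$ have the same moments over every finite set of distinct times. Since the coarse chain is independent of them, $\mathbb E\prod_{t\in I}x_t=\mathbb E\prod_{t\in I}\hat x_t$ for every finite set $I$. These moments determine the law of a binary process. ∎
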